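\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}[1]{\|#1\|_{[\alpha]}}

\begin{document}
\title{Lower Bounds and Exact Rates for Sobolev-Regularized Maximum Likelihood in the Random Coefficients Model with Polynomial Design Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the maximum likelihood estimator with an $H^a$ penalty of integer order in the linear random coefficients model with $d$ regressors. The coefficient density lives on a known ball, where it is an $H^r$ perturbation of the uniform density and is bounded away from zero. The design density is of order $(1+|x|)^{-d-1-\kappa}$, so $\kappa=0$ means Cauchy tails. For $(d+1)/2<a<r\le 2a+(d+\kappa)/2$ we find the exact rate, in probability, of the optimally tuned estimator in the $H^a$ norm. It is minimax for $\kappa=0$ and polynomially slower than minimax for every $\kappa>0$, even if an oracle picks the regularization parameter after seeing the data. In $L^2$ there is a polynomial loss for every $a\ge1$ when $r\ge\kappa$ and $0<\kappa<\kappa_a$, with an explicit $\kappa_a>1$. For $a>(d+1)/2$ and a stated range of $r$ this bound is exact too, and the minimax rate returns for $\kappa>\kappa_a$. For $(d+1)/2<a\le r\le 2a+d/2$, weighting the log-likelihood by a truncated power of the size of the regressor restores the minimax exponent for all $\kappa$.
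\end{abstract}

\section{Introduction}\label{sec:intro}

When the effect of a regressor differs between individuals, the object of interest is the distribution of that effect. The linear random coefficients model describes this by
\begin{equation}\label{eq:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}=\beta_i^\top\bX_i,\qquad i=1,\ldots,n.
\end{equation}
The pairs $(\beta_i,\bX_i)$ are i.i.d., and $\beta_i$ is independent of $\bX_i=(1,X_{1i},\ldots,X_{di})^\top$. The density $f_\beta$ of $\beta_i$ is to be estimated from the pairs $(Y_i,\bX_i)$. \citet{DMR} proposed the regularized maximum likelihood estimator (RMLE)
\[
\hat f_\alpha=\argmin_{f\ge0,\ \int f=1}\ -\bar\ell(f)+\alpha\mathcal R(f),
\]
where $\bar\ell$ is the average log-likelihood. Their aim is a method with optimal rates under different tails of the design. Their explicit rates concern $\mathcal R=\|\cdot\|_{H^a}^2$ and the $H^a$ norm, and they are derived only for Cauchy-type tails.

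We ask how fast this estimator converges when the design density decays like $|x|^{-d-1-\kappa}$. We use a class of densities of smoothness $r$ that are bounded away from zero on a ball. For $(d+1)/2<a<r\le 2a+(d+\kappa)/2$ and the best $\alpha$, the worst-case squared $H^a$ error is of order $n^{-\rho_a}$ in probability, where
\[
\rho_a=\frac{2(r-a)}{2r+2d+1+\kappa\frac{2a+2d+1}{2a+d}}.
\]
The minimax exponent is $2(r-a)/(2r+2d+\max\{1,\kappa\})$. Thus the RMLE is optimal for $\kappa=0$ and for no $\kappa>0$. The lower bound holds for all $\alpha>0$ at once, so no parameter choice rule avoids it.

We prove a corresponding lower bound for the integrated squared error. It covers every integer $a\ge1$, under an upper bound on $\kappa$. In particular, the $H^1$ penalty, which is the Sobolev penalty in the software of \citet{MDR}, loses a power of $n$ in every dimension whenever $0<\kappa\le r$. Finally, for $(d+1)/2<a\le r\le2a+d/2$ we remove the loss by reweighting the likelihood.

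Nonparametric estimation in \eqref{eq:model} goes back to \citet{BH} and \citet{BFH}. For Cauchy-type tails, \citet{HKM} obtain the $L^2$ rate $n^{-2r/(2r+2d+1)}$ with a kernel method; see \citet{JS} for the parallel result in emission tomography. For $d=1$, \citet{HM} find optimal pointwise rates under polynomial tails. \citet{HH} study the planar Radon transform with a general angular weight in white noise. They relate its singular values to Toeplitz matrices, and our Lemma \ref{lem:spec} carries this idea to all dimensions. Regressors with limited variation are treated by \citet{GG}. None of these papers gives a lower bound specific to penalized likelihood.

Upper bounds for likelihood-based Tikhonov regularization are given by \citet{WH}. Regularization in a Hilbert scale is known to be order optimal when the operator smooths by a fixed number of steps in that scale \citep{Nat,MR}. For $\kappa>0$ the amount of smoothing depends on the direction, and this causes the loss. Our upper bounds linearize the likelihood equation, as in \citet{Sil} and \citet{CO}. Our lower bounds mostly compare the maximum of the criterion near the truth with its global maximum, an idea that \citet{Cha} used for constrained least squares.

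Section \ref{sec:method} defines the estimators and Section \ref{sec:rates} states the results. Examples are in Section \ref{sec:examples} and open points in Section \ref{sec:conclusion}. All proofs are in the appendix.

\section{Method}\label{sec:method}

Put $D=d+1$, and let $\Omega\subset\R^D$ be the open ball of volume one centered at the origin. We normalize the data to $\Theta=\bX/\|\bX\|$ and $S=Y/\|\bX\|$. This changes the log-likelihood only by a constant. If $f_\beta$ is supported in $\bar\Omega$, the conditional density of $S$ given $\Theta=\theta$ is $Tf_\beta(\theta,\cdot)$, where
\[
Tf(\theta,s)=\int_{\{b\in\Omega:\ b^\top\theta=s\}}f(b)\,d\mu_d(b)
\]
and $\mu_d$ is Lebesgue measure on the hyperplane.

For an integer $q\ge0$ let $\langle f,g\rangle_q=\sum_{|\nu|\le q}\int_\Omega\partial^\nu f\,\partial^\nu g$, with norm $\|\cdot\|_q$. Thus $\|\cdot\|_0$ is the $L^2$ norm. Fix an integer $a\ge1$. The RMLE is
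\begin{equation}\label{eq:rmle}
\hat f_\alpha=\argmin_{f\in H^a(\Omega),\ f\ge0,\ \int f=1}\ -\frac1n\sum_{i=1}^n\log Tf(\Theta_i,S_i)+\alpha\|f\|_a^2 .
\end{equation}
By the trace theorem, $f\mapsto Tf(\theta,s)$ is continuous on $H^a(\Omega)$. The criterion is therefore lower semi-continuous, coercive and strictly convex, and it has a unique minimizer for each $\alpha>0$.

The case $a=0$ has to be excluded. A ridge of width $t$ and height $t^{-1/4}$ along one observed hyperplane tends to zero in $L^2$ as $t\to0$, while it sends the likelihood to infinity. So with the $L^2$ penalty the undiscretized criterion is unbounded below.

We also consider a weighted estimator $\hat f_\alpha^w$. It is defined as in \eqref{eq:rmle}, with the $i$th logarithm multiplied by
\begin{equation}\label{eq:weights}
w_i=\min\{\|\bX_i\|,N\}^{\kappa}.
\end{equation}
Here $N\ge1$ is a truncation level and $\kappa$ is the tail parameter of Assumption \ref{as:design}.

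\section{Convergence rates}\label{sec:rates}

\subsection{Assumptions}

\begin{assump}\label{as:design}
The density of $(X_1,\ldots,X_d)$ lies between two positive multiples of $(1+|x|)^{-d-1-\kappa}$ for some $\kappa\ge0$.
\end{assump}

Equivalently, the density $f_\Theta$ of $\Theta$ on the hemisphere $\{\theta_0>0\}$ lies between two positive multiples of $\theta_0^\kappa$. The design condition in Theorems 2 and 4 of \citet{DMR} is the case $\kappa=0$.

\begin{assump}\label{as:class}
For some $r,L>0$, $f_\beta$ belongs to the class $\cF$ of probability densities $1+\phi$ on $\Omega$ such that $\phi\in H^r(\R^D)$ vanishes outside $\Omega$, $\|\phi\|_{H^r}\le L$ and $|\phi|\le1/2$.
\end{assump}

Both assumptions are in force from now on. A lower bound over $\cF$ also holds over every larger class. For the upper bounds, the form of $\cF$ excludes effects that come from zeros of $f_\beta$ or from the boundary, so that only the effect of the design remains.

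For a loss $\|\cdot\|_q^2$ define
\[
\gamma_q=1+\kappa\,\frac{2q+2d+1}{2a+d},
\]
\[
\rho_q=\frac{2(r-q)}{2r+2d+\max\{\gamma_q,\kappa\}},\qquad
\rho_q^*=\frac{2(r-q)}{2r+2d+\max\{1,\kappa\}} .
\]
Let $\kappa_a=(2a+d)/(2a-d-1)$ if $a>D/2$, and $\kappa_a=\infty$ otherwise. Then $\kappa_a>1$, and $\gamma_0\ge\kappa$ exactly when $\kappa\le\kappa_a$. It follows that
\begin{equation}\label{eq:gap}
\rho_0<\rho_0^*\iff0<\kappa<\kappa_a,\qquad\text{and for }r>a,\quad \rho_a<\rho_a^*\iff\kappa>0 .
\end{equation}

\subsection{Convergence Rate Results}

The first theorem is a benchmark: it identifies $\rho_q^*$ as the minimax exponent. Its upper bound uses a projection estimator of the kind in \citet{JS} and \citet{HH}.

\begin{thm}\label{thm:minimax}
Let $q$ be an integer with $0\le q<r$. There is an estimator $\tilde f$, depending on $f_\Theta$ and $r$, with $\sup_{\cF}\E\|\tilde f-f_\beta\|_q^2\le Cn^{-\rho_q^*}$. If $\kappa=1$, the bound has an extra factor $\log n$. Conversely, for some $c>0$,
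\[
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\cF}\ \mathbb P\big(\|\tilde f-f_\beta\|_q^2\ge cn^{-\rho_q^*}\big)>0,
\]
where the infimum runs over all estimators.
\end{thm}

Our main result is the following lower bound for the RMLE.

\begin{thm}\label{thm:lower}
Suppose that either
\begin{itemize}
\item[(i)] $q=a$ and $D/2<a<r$, or
\item[(ii)] $q=0$, $a\ge1$ and $\kappa\le\min\{r,\kappa_a\}$.
\end{itemize}
Then there are densities $f_n\in\cF$ such that for every $\eta>0$ there is $\delta>0$ with
\[
\liminf_{n\to\infty}\ \mathbb P_{f_n}\Big(\|\hat f_\alpha-f_n\|_q^2\ge\delta^2n^{-\rho_q}\ \text{ for all }\alpha>0\Big)\ge1-\eta .
\]
\end{thm}

Since $\alpha$ is quantified inside the probability, the bound applies to Lepskii's principle, to cross-validation, and to an oracle that knows $f_\beta$. It implies a lower bound of the same order for the expected loss. Case (ii) allows $a>r$. Hence, if $0<\kappa\le\min\{1,r\}$, no Sobolev penalty of fixed integer order reaches the minimax exponent in $L^2$.

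The next theorem gives matching upper bounds. All $O_P$ statements are uniform over $\cF$.

\begin{thm}\label{thm:upper}
Let $D/2<a\le r\le2a+(d+\kappa)/2$. Suppose that either
\begin{itemize}
\item[(i)] $q=a<r$, or
\item[(ii)] $q=0$ and $r\ge1+d/2+\kappa$.
\end{itemize}
Put $\alpha=n^{-(2a+d+\kappa)/(2r+2d+\max\{\gamma_q,\kappa\})}$. Then
\[
\|\hat f_\alpha-f_\beta\|_q^2=O_P(n^{-\rho_q}).
\]
In case (ii) with $\kappa=\kappa_a$, the bound has an extra factor $\log n$.
\end{thm}

Under the conditions of Theorem \ref{thm:upper}, $\rho_q$ is thus the exact exponent of the RMLE. For $q=0$ and $\kappa>\kappa_a$ the matching lower bound comes from Theorem \ref{thm:minimax} and covers all data-driven $\alpha$. Otherwise it comes from Theorem \ref{thm:lower}. By \eqref{eq:gap}, optimality in $L^2$ is not monotone in the tail: it holds at $\kappa=0$, fails for $0<\kappa<\kappa_a$, and holds again beyond $\kappa_a$.

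For $\kappa=0$ the exact exponent in $H^a$ is $2(r-a)/(2r+2d+1)$. Theorem 4 of \citet{DMR} states the exponent $(r-a)/(2(r-a)+d-1)$ for a fixed density and $0<r-a\le d-1$. That value is smaller than ours when $r>2a+3/2$. When $r<2a+3/2$ it exceeds $\rho_a^*$, so it cannot hold uniformly over $\cF$.

The exponents have a simple heuristic explanation. A wave of frequency $m$ in a typical direction carries Fisher information of order $m^{-d}$. A wave that oscillates only in the slopes is seen only through very large regressors, and carries information of order $m^{-d-\kappa}$. The penalty charges $\alpha m^{2a}$ for both. The RMLE therefore has two cut-off frequencies,
\begin{equation}\label{eq:MN}
M=\alpha^{-1/(2a+d)}\qquad\text{and}\qquad N=\alpha^{-1/(2a+d+\kappa)} .
\end{equation}
It fits noise up to the larger frequency $M$, and it loses signal from the smaller frequency $N$ on. The weights \eqref{eq:weights} make the two frequencies agree.

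\begin{thm}\label{thm:weighted}
Let $D/2<a\le r\le2a+d/2$. Put $N=n^{1/(2r+2d+\max\{1,\kappa\})}$ in \eqref{eq:weights} and $\alpha=N^{-2a-d}$. Then, for both $q=0$ and $q=a$,
\[
\|\hat f_\alpha^w-f_\beta\|_q^2=O_P(n^{-\rho_q^*}).
\]
If $\kappa=1$, the bound has an extra factor $\log n$.
\end{thm}

The weighted problem is still convex, and it requires no knowledge of the design density beyond $\kappa$.

\section{Examples}\label{sec:examples}

A Student distribution with $\kappa+1$ degrees of freedom satisfies Assumption \ref{as:design}. Table \ref{tab:ex} evaluates the theorems for one regressor. Rows two to four show how optimality in $L^2$ is lost and regained as the tails become lighter.

\begin{table}[h]
\centering
\caption{Exponents of the squared error for $d=1$}\label{tab:ex}
\begin{tabular}{cccccc}
\hline\hline
Loss & $a$ & $r$ & Regressor & RMLE & Minimax\\
\hline
$L^2$ & 1 & 2 & $t_3$ & at most $4/9$ & $1/2$\\
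$L^2$ & 4 & 4 & Cauchy & $8/11$ & $8/11$\\
$L^2$ & 4 & 4 & $t_2$ & $12/17$ & $8/11$\\
$L^2$ & 4 & 4 & $t_3$ & $2/3$ & $2/3$\\
$H^2$ & 2 & 4 & Cauchy & $4/11$ & $4/11$\\
$H^2$ & 2 & 4 & $t_3$ & $20/69$ & $1/3$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

In the parameter ranges of Theorem \ref{thm:upper}, the Sobolev-regularized likelihood estimator is minimax for Cauchy-type designs. For lighter polynomial tails it loses a power of $n$ in the norm of the penalty, and also in $L^2$ when $\kappa<\kappa_a$. Tuning cannot repair this. Under the conditions of Theorem \ref{thm:weighted}, reweighting the observations does.

Our upper bounds for the likelihood estimators hold in probability and use an a priori choice of $\alpha$. We have not shown that the $L^2$ lower bound is sharp outside the range of Theorem \ref{thm:upper}, in particular for $a\le D/2$. Exact rates for densities that may vanish, and for non-quadratic penalties, are also left open.

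\appendix
\section{Proofs}

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,a,q,r,L,\kappa$ and the bounds in Assumption \ref{as:design}. We write $x\asymp y$ for $cx\le y\le Cx$. Sobolev inequalities on $\Omega$ are obtained from those on $\R^D$ through an extension operator that is bounded on every $H^j(\Omega)$.

Let $P$ be the law of $Z=(\Theta,S)$ and $P_n$ the empirical law. Put $f_\beta=1+\phi$, $A=T1$ and
\[
v_g=\frac{Tg}{Tf_\beta},\qquad I(g)=\iint_{A>0}\frac{(Tg)^2}{A}\,ds\,f_\Theta(\theta)\,d\theta .
\]
Since $A/2\le Tf_\beta\le3A/2\le C$ and $(Tg)^2\le A\,T(g^2)$,
\begin{equation}\label{eq:basic}
\E[v_g\mid\Theta]=\int g,\qquad|v_g|\le2\|g\|_\infty,\qquad\tfrac23I(g)\le Pv_g^2\le2I(g)\le2\|g\|_0^2 .
\end{equation}
Let $\cH=\{g\in H^a(\Omega):\int g=0\}$. If $f_\beta\in H^a(\Omega)$, the error $\hat f_\alpha-f_\beta$ maximizes the concave functional
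\[
J_\alpha(g)=P_n\log(1+v_g)-2\alpha\langle\phi,g\rangle_a-\alpha\|g\|_a^2
\]
over all $g\in\cH$ with $f_\beta+g\ge0$. Note that $J_\alpha(0)=0$.

\subsection{Auxiliary results}

Let $\mathcal V_m\subset L^2(\Omega)$ be the space of polynomials of degree $m$ that are orthogonal to all polynomials of lower degree. Let $\Pi_m$ be the orthogonal projection onto it, and $d_m=\dim\mathcal V_m=\binom{m+d}{d}$. Jackson's inequality and real interpolation give, for each $t\ge0$,
\begin{equation}\label{eq:jackson}
\sum_{m\ge1}m^{2t}\|\Pi_mg\|_0^2\le C_t\|g\|_{H^t(\Omega)}^2 .
\end{equation}

We use the singular value decomposition of the Radon transform on a ball \citep{Lou,Pet} in the following form. Let $U_m$ be the orthonormal polynomials for the probability density $s\mapsto A(\theta,s)$, which does not depend on $\theta$. Let $\sigma$ be the uniform probability on the unit sphere of $\R^D$. Then $b\mapsto U_m(b^\top\theta)$ lies in $\mathcal V_m$, and
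\[
g\mapsto G_m(\theta)=d_m^{1/2}\int_\Omega g(b)U_m(b^\top\theta)\,db
\]
maps $\mathcal V_m$ isometrically onto the homogeneous polynomials of degree $m$ in $L^2(\sigma)$. Expanding $Tg(\theta,\cdot)/A$ in the $U_m$ gives, for $g\in L^2(\Omega)$,
\begin{equation}\label{eq:svd}
\int\frac{(Tg)^2}{A}\,ds=\sum_{m\ge0}d_m^{-1}G_m(\theta)^2,\qquad\int G_m^2\,d\sigma=\|\Pi_mg\|_0^2 .
\end{equation}

So the spaces $\mathcal V_m$ are orthogonal for the form $I$. Choose orthonormal bases $(e_{ml})_l$ of $\mathcal V_m$ such that $I(g)=\sum_{m,l}\lambda_{ml}\langle g,e_{ml}\rangle_0^2$. Let $G_{ml}$ be the image of $e_{ml}$. The $G_{ml}$ form an orthonormal basis of a rotation invariant space, so
\begin{equation}\label{eq:addition}
\sum_lG_{ml}(\theta)^2=d_m\qquad\text{for all }\theta .
\end{equation}

\begin{lem}\label{lem:spec}
Let $m\ge1$. Every polynomial $G$ of degree $m$ satisfies
\begin{equation}\label{eq:remez}
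\int_{|\theta_0|\ge c/m}G^2\,d\sigma\ge\frac12\int G^2\,d\sigma .
\end{equation}
Moreover $cm^{-d-\kappa}\le\lambda_{ml}\le Cm^{-d}$, and for all $t\ge0$,
\begin{equation}\label{eq:trace}
\sum_l\frac1{\lambda_{ml}+t}\le C\sum_{j=1}^m\frac{m^{d-1}}{j^\kappa m^{-d-\kappa}+t}.
\end{equation}
\end{lem}

\begin{proof}
Write $\theta=(\sin x,\vartheta\cos x)$ with $x\in[-\pi,\pi]$ and $\vartheta$ a unit vector in $\R^d$. Then $d\sigma$ is proportional to $|\cos x|^{d-1}dx\,d\vartheta$. For fixed $\vartheta$, $G\cos^dx$ is a trigonometric polynomial of degree at most $m+d$. Its squared supremum is therefore at most $Cm\int G^2|\cos x|^{d-1}dx$. Integrating this bound over $\{|\sin x|<c/m\}$ and over $\vartheta$ proves \eqref{eq:remez} for small $c$.

Since $G_{ml}^2$ is even, \eqref{eq:svd} and \eqref{eq:remez} give
\[
\lambda_{ml}\asymp m^{-d}\int G_{ml}^2|\theta_0|^\kappa d\sigma\asymp\int G_{ml}^2\,m^{-d}(|\theta_0|+1/m)^\kappa d\sigma .
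\]
This yields the bounds on $\lambda_{ml}$. Apply Jensen's inequality to the probability $G_{ml}^2d\sigma$ and sum with \eqref{eq:addition}. The left side of \eqref{eq:trace} is then at most
\[
Cd_m\int\frac{d\sigma}{m^{-d}(|\theta_0|+1/m)^\kappa+t}.
\]
The integrand is nonincreasing in $|\theta_0|$, and $\sigma(|\theta_0|\le x)\le Cx$. Up to a constant we may therefore take $|\theta_0|$ uniform on $[0,1]$. The upper Riemann sum with mesh $1/m$ gives \eqref{eq:trace}.
\end{proof}

Now let $a>D/2$, and let $w=w(\Theta)$ be a bounded positive weight. Equip $\cH$ with the Hilbert norm
\[
\en g^2=P(wv_g^2)+2\alpha\|g\|_a^2 .
\]
Let $k_Z\in\cH$ represent $g\mapsto v_g(Z)$ in this norm, and put
\[
\zeta=P_n(wk_Z),\qquad\Delta=\sup_{\en g,\en h\le1}|(P_n-P)(wv_gv_h)| .
\]
Let $\hat g$ be the error of the estimator with weights $w(\Theta_i)$. The RMLE corresponds to $w=1$. The weights \eqref{eq:weights} correspond to $w=\min\{1/\theta_0,N\}^\kappa$.

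\begin{lem}\label{lem:lin}
Suppose that $\|g\|_\infty^2\le B\en g^2$ on $\cH$ and $\E[w^2\en{k_Z}^2]\le n\tau^2$.

(a) We have $\E\en\zeta^2\le\tau^2$ and $\E\Delta^2\le4B\tau^2$. If $\Delta\le1/2$, then every $g\in\cH$ with $\|g\|_\infty\le1/4$ satisfies
\begin{equation}\label{eq:quad}
P_n\big(w\log(1+v_g)\big)\le\en\zeta\en g-\tfrac16\en g^2+\alpha\|g\|_a^2 .
\end{equation}

(b) Suppose in addition that $r\ge a$, that $2\alpha|\langle\phi,g\rangle_a|\le\tau_0\en g$ on $\cH$ with $\tau_0\le\tau$, and that $B\tau^2\to0$ as $n\to\infty$. Then
\[
\en{\hat g}=O_P(\tau),\qquad\en{\hat g-\zeta}\le\tau_0+O_P(\sqrt B\,\tau^2).
\]
\end{lem}

\begin{proof}
(a) By \eqref{eq:basic}, $wk_Z$ is centered and $\en{k_Z}^2\le4B$. The first fact gives the bound for $\zeta$. The variable $\Delta$ is at most the Hilbert--Schmidt norm of $(P_n-P)(w\,k_Z\otimes k_Z)$, so $\E\Delta^2\le\E[w^2\en{k_Z}^4]/n\le4B\tau^2$. For \eqref{eq:quad}, use $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$ together with
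\[
P_n(wv_g^2)\ge(1-\Delta)\en g^2-2\alpha\|g\|_a^2 .
\]

(b) Fix $R>0$. For large $n$, $\en g\le R\tau$ implies $\|g\|_\infty\le1/4$. Also $\Delta\le1/2$ with probability tending to one. By \eqref{eq:quad}, on the sphere $\en g=R\tau$ the weighted version of $J_\alpha$ is at most $R\tau(\en\zeta+\tau-R\tau/6)$. For large $R$ this is negative with probability close to one. Concavity and $J_\alpha(0)=0$ then force $\en{\hat g}\le R\tau$.

On this event $f_\beta+\hat g\ge1/4$. Since $\cH\subset L^\infty$, the positivity constraint is inactive, and for all $h\in\cH$,
\[
P_n\frac{wv_h}{1+v_{\hat g}}=2\alpha\langle\phi+\hat g,h\rangle_a .
\]
Inserting $1/(1+x)=1-x+x^2/(1+x)$ gives
\[
\langle\hat g-\zeta,h\rangle_{[\alpha]}=-2\alpha\langle\phi,h\rangle_a-(P_n-P)(wv_hv_{\hat g})+P_n\frac{wv_hv_{\hat g}^2}{1+v_{\hat g}} .
\]
For $\en h\le1$ the three terms are bounded in absolute value by $\tau_0$, $\Delta R\tau$ and $4\sqrt B(1+\Delta)R^2\tau^2$. Since $\Delta=O_P(\sqrt B\tau)$, the claim follows.
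\end{proof}

\begin{lem}\label{lem:energy}
Let $w=1$, $a>D/2$ and $0<\alpha\le1$, and define $M,N$ by \eqref{eq:MN}. For $g\in\cH$,
\begin{equation}\label{eq:embed}
\|g\|_0^2\le CN^{d+\kappa}\en g^2,\qquad\|g\|_\infty^2\le CN^{2d+1+\kappa}\en g^2\le C\alpha^{-1}\en g^2 .
\end{equation}
If $a\le r\le2a+(d+\kappa)/2$, then
\begin{equation}\label{eq:source}
\alpha|\langle\phi,g\rangle_a|\le C\alpha^{1/2}N^{a-r}\en g .
\end{equation}
Furthermore, with $V=\max\{M^{2d+1},N^{2d+\kappa}\}$,
\begin{equation}\label{eq:var}
\E\en{k_Z}^2\le CM^D,\qquad\E\|\zeta\|_0^2\le CV/n .
\end{equation}
If $\kappa=\kappa_a$, the last bound has an extra factor $1+\log M$.
\end{lem}

\begin{proof}
By \eqref{eq:basic}, \eqref{eq:jackson} and Lemma \ref{lem:spec},
\begin{equation}\label{eq:coercive}
\en g^2\ge c\sum_{m\ge1,\,l}(\lambda_{ml}+\alpha m^{2a})\langle g,e_{ml}\rangle_0^2\ge c\sum_{m\ge1}(m^{-d-\kappa}+\alpha m^{2a})\|\Pi_mg\|_0^2 .
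\end{equation}
The last bracket is at least $N^{-d-\kappa}$. This gives the first bound in \eqref{eq:embed}. The second follows from $\|g\|_\infty\le CN^{D/2}(\|g\|_0+N^{-a}\|g\|_a)$.

For $a\le r\le2a$, extend $g$ to $\R^D$. Since $\phi$ vanishes outside $\Omega$, Plancherel's theorem gives
\[
|\langle\phi,g\rangle_a|\le C\|g\|_{H^{2a-r}}\le CN^{a-r}(N^a\|g\|_0+\|g\|_a)\le CN^{a-r}\alpha^{-1/2}\en g .
\]
For $r>2a$, integration by parts gives $\langle\phi,g\rangle_a=\langle\varphi,g\rangle_0$ with $\|\varphi\|_{H^{r-2a}}\le C$. By \eqref{eq:jackson}, the square of this is at most $C\sum_{m\ge1}m^{4a-2r}\|\Pi_mg\|_0^2$. Since $0<2r-4a\le d+\kappa$,
\[
m^{4a-2r}\le N^{4a-2r+d+\kappa}(m^{-d-\kappa}+\alpha m^{2a}),
\]
and \eqref{eq:source} follows from \eqref{eq:coercive}.

Let $\mu_1\ge\mu_2\ge\ldots$ be the eigenvalues of the form $Pv_g^2$ relative to $\|g\|_a^2$ on $\cH$. If $\Pi_mg=0$ for all $m<K$, then $Pv_g^2\le CK^{-2a-d}\|g\|_a^2$ by Lemma \ref{lem:spec} and \eqref{eq:jackson}. These $g$ form a subspace of codimension at most $CK^D$, so $\mu_i\le Ci^{-(2a+d)/D}$. Hence $\E\en{k_Z}^2=\sum_i\mu_i/(\mu_i+2\alpha)\le CM^D$.

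Let $h_{ml}\in\cH$ represent $g\mapsto\langle g,e_{ml}\rangle_0$ in $\en\cdot$. Then $\langle\zeta,e_{ml}\rangle_0=P_nv_{h_{ml}}$ has second moment at most $\en{h_{ml}}^2/n$. By \eqref{eq:coercive}, $\en{h_{ml}}^2\le C/(\lambda_{ml}+\alpha m^{2a})$. With \eqref{eq:trace} we obtain
\[
n\,\E\|\zeta\|_0^2\le C\sum_{j\ge1}\sum_{m\ge j}\frac{m^{d-1}}{j^\kappa m^{-d-\kappa}+\alpha m^{2a}} .
\]
The terms with $j>M$ contribute at most $C\alpha^{-1}\sum_{j>M}j^{d-2a}\le CM^{2d+1}$. For $j\le M$, split the inner sum at $m_j=Nj^{\kappa/(2a+d+\kappa)}$, where the two terms of the denominator agree. The inner sum is at most
\[
C\alpha^{-1}m_j^{d-2a}=CN^{2d+\kappa}j^{-x},\qquad x=\frac{\kappa(2a-d)}{2a+d+\kappa}.
\]
The sign of $x-1$ is that of $\kappa-\kappa_a$. Since $m_M=M$, we have $N^{2d+\kappa}M^{1-x}=M^{2d+1}$. Summing over $j\le M$ completes the proof.
\end{proof}

The next two lemmas hold for every integer $a\ge1$. The first bounds the noise at all scales simultaneously.

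\begin{lem}\label{lem:noise}
Let $y=y(Z)$ satisfy $|y|\le2$. There is a random variable $\Xi$ with $\E\Xi^2\le C$ such that, for all $g\in H^a(\Omega)$ and all $K\ge1$,
\[
|(P_n-P)(yv_g)|\le\Xi\sqrt{K/n}\,\big(\|g\|_0+K^{-a}\|g\|_a\big).
\]
\end{lem}

\begin{proof}
It suffices to consider $K=2^j$, $j\ge0$. Give $H^a(\Omega)$ the Hilbert norm $\|g\|_{(K)}^2=\|g\|_0^2+K^{-2a}\|g\|_a^2$. The trace inequality and interpolation yield
\[
T(g^2)\le C\|g\|_0\|g\|_{H^1}\le CK\|g\|_{(K)}^2
\]
uniformly over hyperplanes. Hence $v_g^2\le CK\|g\|_{(K)}^2/A$.

Let $\xi_i$ represent $g\mapsto(yv_g)(Z_i)-P(yv_g)$. The $\xi_i$ are i.i.d.\ and centered, and $\|\xi_i\|_{(K)}^2\le CK/A(Z_i)$. Since $P(1/A)\le C$, their covariance operator $\Sigma$ has trace at most $CK$. By \eqref{eq:basic} its operator norm is at most $C$. Now
\[
\frac nK\Big\|\frac1n\sum_i\xi_i\Big\|_{(K)}^2\le CP_n(1/A)+\frac1{nK}\Big|\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle_{(K)}\Big| .
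\]
The first term on the right does not depend on $K$ and has bounded mean. The second has second moment at most $2\operatorname{tr}(\Sigma^2)/K^2\le C/K$, so its means are summable over $K=2^j$. Thus the supremum of the left side over these $K$ has bounded mean.
\end{proof}

Fix disjoint closed cubes $Q_1,Q_2\subset\Omega$ with sides parallel to the axes, with $Q_1$ centered at the origin. On hyperplanes that meet them, $A\ge c$. For $u$ supported in these cubes, the Fourier slice theorem and polar coordinates therefore give
\begin{equation}\label{eq:fourier}
I(u)\le C\int_{\R^D}|\hat u(\xi)|^2\,|\xi_0|^\kappa|\xi|^{-d-\kappa}\,d\xi .
\end{equation}

Fix an integer $\ell\ge d+\kappa$. Let $\omega=\partial_1^\ell\tilde\omega$ with $\|\omega\|_\infty=1$, where $\tilde\omega$ is smooth and supported in the interior of the centered translate of $Q_2$. For an integer $K$, divide $Q_2$ into $K^D$ equal cubes with centers $b^{(k)}$. Put
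\[
\omega_k(b)=\omega(K(b-b^{(k)})),\qquad u_z=\sum_kz_k\omega_k,\qquad|z_k|\le1 .
\]
Then, for each fixed $t\ge0$,
\begin{equation}\label{eq:bumps}
\int u_z=0,\qquad\|u_z\|_\infty\le1,\qquad\|u_z\|_{H^t}\le C_tK^t,\qquad I(u_z)\le CK^{-d}.
\end{equation}
For the last bound, split \eqref{eq:fourier} at $|\xi|=K$. On $|\xi|>K$ use $\|u_z\|_0\le C$. On $|\xi|\le K$ use that $u_z=K^{-\ell}\partial_1^\ell\tilde u$ with $\|\tilde u\|_0\le C$.

\begin{lem}\label{lem:overfit}
Let $M_n\to\infty$. With probability tending to one, uniformly over $\cF$, the following holds. For every real $K\in[M_n,n]$ there is $u\in\cH$ supported in $Q_2$, with $\|u\|_\infty\le1$ and $\|u\|_a\le CK^a$, such that
\[
P_n\log(1+tv_u)\ge ct\sqrt{K/n}-Ct^2K^{-d}\qquad\text{for }0\le t\le c .
\]
\end{lem}

\begin{proof}
By rounding up, we may take $K$ to be an integer. Write $v_k=v_{\omega_k}$. Scaling gives $|v_k|\le CK^{-d}$ and $Pv_k^2\asymp K^{-2d-1}$. Also $Pv_k=0$ and $\sum_k|v_k|\le2$. For $K\le n$,
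\[
\E(P_nv_k)^4\le3(Pv_k^2/n)^2+Pv_k^4/n^3\le C(Pv_k^2/n)^2 .
\]
H\"older's inequality now gives $\E|P_nv_k|\asymp K^{-d-1/2}n^{-1/2}$. Put
\[
F_1=\sum_k|P_nv_k|,\qquad F_2=\max_{z\in\{-1,1\}^{K^D}}(P_n-P)v_{u_z}^2 .
\]
Then $\E F_1\ge c\sqrt{K/n}$. Since $|v_{u_z}|\le2$, symmetrization and contraction \citep[Chapter 11]{BLM} give
\[
\E F_2\le8\sum_k(Pv_k^2/n)^{1/2}\le C\sqrt{K/n}.
\]

Changing one observation changes $F_1$ and $F_2$ by at most $4/n$. By the bounded differences inequality \citep[Theorem 6.2]{BLM}, $F_1\ge c\sqrt{K/n}$ and $F_2\le C\sqrt{K/n}$ outside an event of probability $2e^{-cK}$. The sum of these probabilities over $K\ge M_n$ tends to zero.

Take $u=u_z$ with $z_k$ the sign of $P_nv_k$. Then $P_nv_u=F_1$, and $P_nv_u^2\le CK^{-d}+F_2$ by \eqref{eq:bumps}. The claim follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, because $t^2F_2\le tF_1/2$ for small $t$.
\end{proof}

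\subsection{Proofs of Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $K=\lceil n^{1/(2r+2d+\max\{1,\kappa\})}\rceil$. For $m\ge1$, the statistic $\lambda_{ml}^{-1}P_n(Te_{ml}/A)$ is unbiased for $\langle\phi,e_{ml}\rangle_0$, with variance at most $2/(n\lambda_{ml})$. Let $\tilde\phi$ be the series with these coefficients for $1\le m\le K$. By \eqref{eq:jackson} and \eqref{eq:trace} with $t=0$,
\[
\E\|\tilde\phi-\phi\|_0^2\le CK^{-2r}+\frac Cn\sum_{m\le K}m^{2d+\kappa-1}\sum_{j\le m}j^{-\kappa}\le CK^{-2r},
\]
with an extra factor $\log n$ if $\kappa=1$. Extend $\tilde\phi$ by zero, remove its Fourier frequencies $|\xi|>K$, and add $1$. The resulting $\tilde f$ satisfies $\|\tilde f-f_\beta\|_q\le CK^q\|\tilde\phi-\phi\|_0+CK^{q-r}$. This proves the upper bound.

For the lower bound use the densities $1+tu_z$ with $z_k\in\{0,1\}$ and $t=c_1K^{-r}$, where $c_1$ is small. They lie in $\cF$. The Kullback--Leibler divergence of the sample from its law under $z=0$ is at most $nt^2I(u_z)$. If $\kappa\le1$, this is at most $Cc_1^2K^D$ by \eqref{eq:bumps}, and there are $K^D$ bumps.

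If $\kappa>1$, construct $K^d$ bumps in the same way in the variables $b_1,\ldots,b_d$ only, and multiply them by one fixed smooth bump in $b_0$. In \eqref{eq:fourier}, bound $|\xi|$ from below by $|(\xi_1,\ldots,\xi_d)|$ and split where this equals $K$. This gives $I(u_z)\le CK^{-d-\kappa}$, so the divergence is at most $Cc_1^2K^d$.

In both cases, two vectors $z$ that differ in one eighth of their entries give densities at squared distance at least $ct^2K^{2q}$. The Varshamov--Gilbert bound and Fano's method \citep[Lemma 2.9 and Theorem 2.5]{Tsy} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Define
\[
N=n^{1/(2r+2d+\gamma_q)},\qquad\alpha_n=N^{-2a-d-\kappa},\qquad M=\alpha_n^{-1/(2a+d)},\qquad\eps=N^{q-r}.
\]
In both cases $\gamma_q\ge\kappa$, so
\begin{equation}\label{eq:balance}
\eps^2=n^{-\rho_q}=M^{2q+2d+1}/n .
\end{equation}

Let $\chi\not\equiv0$ be smooth, even and supported in the interior of $Q_1$, with $0\le\chi\le1/2$. Put
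\[
\psi(b)=\chi(b)\sin(Nb_1),\qquad\phi=c_0N^{-r}\psi,\qquad f_\beta=f_n=1+\phi .
\]
Then $\int\psi=0$ and $\|\psi\|_{H^r}\le CN^r$, so $f_n\in\cF$ for small $c_0$. For large $n$ and all $g\in H^a(\Omega)$,
\begin{equation}\label{eq:wave}
\|\psi\|_a\asymp N^a,\qquad|\langle\psi,g\rangle_a|\le CN^{2a}\|g\|_0,\qquad|P(v_\psi v_g)|\le CN^{-d-\kappa}\|g\|_0 .
\end{equation}
The first two bounds follow by differentiation and integration by parts. For the third, let $\varrho=(1-\theta_1^2)^{1/2}\ge\theta_0$. This is the length of the gradient of $b_1$ along a hyperplane with normal $\theta$. Integration by parts along the hyperplane gives $|T\psi(\theta,s)|\le C_j(1+N\varrho)^{-j}$ for every $j$. We also have $\int|Tg|\,ds\le\|g\|_0$, and $Tf_\beta\ge c$ where $T\psi\ne0$. Since $\sigma(\varrho\le x)\le Cx^d$, any $j>d+\kappa$ gives
\[
|P(v_\psi v_g)|\le C\|g\|_0\int\varrho^\kappa(1+N\varrho)^{-j}d\sigma\le CN^{-d-\kappa}\|g\|_0 .
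\]

The functions $u$ of Lemma \ref{lem:overfit} have support disjoint from that of $\phi$. So, with probability tending to one,
\begin{equation}\label{eq:gain}
\max J_\alpha\ge ct\sqrt{K/n}-Ct^2(K^{-d}+\alpha K^{2a})
\end{equation}
for all $\alpha>0$, $K\in[M,n]$ and $0\le t\le c$. Fix $\eta>0$. From here on constants may depend on $\eta$, but not on $\alpha$, $n$ or $\delta\in(0,1)$.

\medskip\noindent\emph{Case (i).}
Here \eqref{eq:balance} reads $\alpha_n\eps^2=M^D/n$. We first show that, with probability at least $1-\eta/2-o(1)$,
\begin{equation}\label{eq:maxJ}
\max J_\alpha\ge c(\alpha+\alpha_n)\eps^2\qquad\text{for all }\alpha>0 .
\end{equation}
By \eqref{eq:wave}, $\|\phi\|_a\asymp\eps$ and $Pv_\phi^2\le CN^{-2r-d-\kappa}=C\alpha_n\eps^2$. Since $Pv_\phi=0$ and $n\alpha_n\eps^2\ge1$, Markov's inequality gives $|P_nv_\phi|+P_nv_\phi^2\le C\alpha_n\eps^2$ with probability at least $1-\eta/2$. On this event
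\[
J_\alpha(-\phi)\ge-P_nv_\phi-P_nv_\phi^2+\alpha\|\phi\|_a^2\ge(c\alpha-C\alpha_n)\eps^2 .
\]
This proves \eqref{eq:maxJ} for $\alpha\ge\Lambda\alpha_n$, where $\Lambda$ is a large constant. For $\alpha<\Lambda\alpha_n$, use \eqref{eq:gain} with $K=M$ and $t=c_1\eps M^{-a}$. Its right side is at least $(cc_1-C(1+\Lambda)c_1^2)\alpha_n\eps^2$. A small $c_1$ completes the proof of \eqref{eq:maxJ}.

Next we bound $J_\alpha$ near zero. Apply Lemma \ref{lem:lin}(a) and Lemma \ref{lem:energy} at the single parameter $\alpha'=\alpha_n/\delta$. They give
\[
\E\|\zeta\|_{[\alpha']}^2\le C\delta^{D/(2a+d)}\alpha_n\eps^2,\qquad\E\Delta^2\le C\eps^2\to0 .
\]
For large $n$, $\|g\|_a\le\delta\eps$ implies $\|g\|_\infty\le1/4$. By \eqref{eq:quad}, with probability at least $1-\eta/2-o(1)$, all such $g\in\cH$ satisfy
\[
P_n\log(1+v_g)\le\tfrac32\|\zeta\|_{[\alpha']}^2+\alpha'\delta^2\eps^2\le C\delta^{D/(2a+d)}\alpha_n\eps^2 .
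\]
For these $g$ we also have $2\alpha|\langle\phi,g\rangle_a|\le C\delta\alpha\eps^2$. Hence
\[
J_\alpha(g)\le C\delta^{D/(2a+d)}(\alpha+\alpha_n)\eps^2\qquad\text{for all }\alpha>0 .
\]
For small $\delta$ this is below the bound \eqref{eq:maxJ}. So no $J_\alpha$ has its maximizer in $\{\|g\|_a\le\delta\eps\}$, which is the claim.

\medskip\noindent\emph{Case (ii).}
Here $\eps=N^{-r}$, and \eqref{eq:balance} reads $\eps M^{-d}=\sqrt{M/n}$. With probability at least $1-\eta-o(1)$, the following hold together:
\begin{itemize}
\item the bound \eqref{eq:gain};
\item Lemma \ref{lem:noise} with $\Xi\le C$, both for $y=1$ and for $y=1-v_\psi$;
\item $|P_nv_\psi|\le CN^{-(d+\kappa)/2}n^{-1/2}$, by \eqref{eq:wave} and Chebyshev's inequality.
\end{itemize}
Suppose that on this event, for some $\alpha>0$, the error $g=\hat f_\alpha-f_\beta$ satisfies $\|g\|_0\le\delta\eps$. We derive a contradiction for small $\delta$ and large $n$, with thresholds that do not depend on $\alpha$.

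Differentiating the criterion along the segment from $\hat f_\alpha$ to any density $h\in H^a(\Omega)$ gives
\begin{equation}\label{eq:VI}
P_n\frac{v_h}{1+v_g}\le1+2\alpha\langle\hat f_\alpha,h-\hat f_\alpha\rangle_a .
\end{equation}

\emph{Step 1: $\alpha\ge\alpha_n$.} Take $h=f_\beta-\psi$, which is a density. Then $v_h=1-v_\psi\ge0$. Using $1/(1+x)\ge1-x$ for $x>-1$ in \eqref{eq:VI} and rearranging, we get
\begin{equation}\label{eq:bias}
2\alpha\langle\phi,\psi\rangle_a+2\alpha\|g\|_a^2\le P_nv_\psi+P_n\big((1-v_\psi)v_g\big)+2\alpha|\langle\phi+\psi,g\rangle_a| .
\end{equation}
The first term on the left is at least $c\alpha N^{2a}\eps$, and $\alpha N^{2a}\ge N^{-d-\kappa}$. By \eqref{eq:wave}, the last term on the right and $P((1-v_\psi)v_g)=-P(v_\psi v_g)$ are both at most $C\delta\alpha N^{2a}\eps$. Lemma \ref{lem:noise} with $K=M$ gives
\begin{align*}
(P_n-P)\big((1-v_\psi)v_g\big)&\le C\eps\sqrt{M/n}+\frac{CM^{1-2a}}{n\alpha_n}+\alpha_n\|g\|_a^2\\
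&\le C\eps^2M^{-d}+\alpha\|g\|_a^2 .
\end{align*}
Since $\kappa\le r$ and $\kappa\le\gamma_0$,
\[
\frac{\eps^2M^{-d}}{N^{-d-\kappa}\eps}=N^{2a\kappa/(2a+d)-r}\to0,\qquad\frac{|P_nv_\psi|}{N^{-d-\kappa}\eps}\le CN^{(\kappa-d-\gamma_0)/2}\to0 .
\]
Dividing \eqref{eq:bias} by $\alpha N^{2a}\eps$ gives $c\le C\delta+o(1)$, a contradiction.

\emph{Step 2: bounds for $\alpha<\alpha_n$.} Define $K$ by $\alpha\eps K^{2a}=\sqrt{K/n}$. The value $\alpha=\alpha_n$ would give $K=M$, so $K>M\ge N$. Put
\[
\Gamma=\eps\sqrt{K/n}=\alpha\eps^2K^{2a},\qquad x=\frac{\|g\|_a}{\eps K^a}.
\]
Lemma \ref{lem:noise} at scale $K/\delta$ gives $|P_nv_g|\le C\sqrt\delta\,(1+x)\Gamma$. By \eqref{eq:wave}, $2\alpha|\langle\phi,g\rangle_a|\le C\delta\Gamma$. Using $\log(1+v_g)\le v_g$, we obtain
\[
0\le J_\alpha(g)\le\big(C\sqrt\delta\,(1+x)-x^2\big)\Gamma .
\]
Therefore
\begin{equation}\label{eq:small}
x\le C\delta^{1/4},\qquad|P_nv_g|\le C\sqrt\delta\,\Gamma,\qquad\max J_\alpha=J_\alpha(g)\le C\sqrt\delta\,\Gamma .
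\end{equation}

\emph{Step 3: $K\le n$.} We have $\eps K^{-d}\le\eps M^{-d}\le\sqrt{K/n}$. So \eqref{eq:gain} with $t=c_1\eps$ and small $c_1$ gives $\max J_\alpha\ge c\Gamma$. This contradicts \eqref{eq:small}.

\emph{Step 4: $K>n$.} We use a density with a thin ridge along each observed hyperplane. It is a localized form of a smoothed EM step \citep{SJWN}. Let $\Phi$ be a smooth radial probability density with compact support and $\Phi(0)>0$. For $K_1\ge n$ put $\Phi_1=K_1^D\Phi(K_1\,\cdot)$ and
\[
R(b)=P_nv_{\Phi_1(\cdot-b)}\ge0\quad(b\in Q_1),\qquad h=\frac{\chi R}{\int\chi R}.
\]
For large $n$ these translates of $\Phi_1$ are supported in $\Omega$. For $\varphi\in L^2(Q_1)$ and $|\nu|\le a$, Lemma \ref{lem:noise} at scale $K_1$ gives
\[
\Big|\int\varphi\,\partial^\nu(R-1)\Big|=\big|(P_n-P)v_{\varphi*\partial^\nu\Phi_1}\big|\le CK_1^{|\nu|}\sqrt{K_1/n}\,\|\varphi\|_0 .
\]
At scale $1$, the same lemma shows that $\int\chi R$ and $P_nv_\chi$ both differ from $\int\chi$ by at most $Cn^{-1/2}$. So $h$ is a density with
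\[
\|h\|_a\le CK_1^a\sqrt{K_1/n}.
\]

If $b\in Q_1$ lies on the $i$th observed hyperplane, the $i$th summand alone gives $R(b)\ge cK_1/n$. Hence $v_h(Z_i)\ge c(K_1/n)v_\chi(Z_i)$. We have $0\le v_\chi\le1$, and $|P_nv_g|\le\Gamma$ for small $\delta$. The Cauchy--Schwarz inequality yields
\[
P_n\frac{v_h}{1+v_g}\ge\frac{cK_1}{n}\,\frac{(P_n\sqrt{v_\chi})^2}{1+P_nv_g}\ge\frac{cK_1}{n(1+\Gamma)}.
\]
Choose $K_1=C_1n(1+\Gamma)$, with a constant $C_1\ge1$ so large that this is at least $2$. Then $\|h\|_a\le Cn^a(1+\Gamma)^{a+1/2}$, and \eqref{eq:VI} implies
\begin{equation}\label{eq:last}
1\le\min\big\{2\alpha\|\hat f_\alpha\|_a\|h\|_a,\ \tfrac12\alpha\|h\|_a^2\big\}.
\end{equation}

Suppose first that $\Gamma\le1$. Since $K>n$, $N=o(n)$ and $\eps\ge n^{-1/2}$, \eqref{eq:small} gives
\[
\|\hat f_\alpha\|_a\le1+C\eps N^a+x\eps K^a\le(C\delta^{1/4}+o(1))\,\eps K^a .
\]
Also $\alpha\eps K^an^a=(n/K)^{a-1/2}\le1$. So the first entry of the minimum in \eqref{eq:last} is at most $C\delta^{1/4}+o(1)$.

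Suppose now that $\Gamma>1$. From $K=n\Gamma^2/\eps^2$ we get $\alpha=n^{-2a}\Gamma^{1-4a}\eps^{4a-2}$. So the second entry is at most $C\Gamma^{2-2a}\eps^{4a-2}\le C\eps^2$, which tends to zero.

In both situations \eqref{eq:last} fails. All $\alpha>0$ are now covered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define $M,N$ by \eqref{eq:MN}. Then $n=N^{2r+2d+\max\{\gamma_q,\kappa\}}$ and $n^{-\rho_q}=N^{2q-2r}$. By Lemma \ref{lem:energy}, the inequalities assumed in Lemma \ref{lem:lin} hold with $w=1$ and
\[
B=CN^{2d+1+\kappa},\qquad\tau_0^2=C\alpha N^{2a-2r}=CN^{-2r-d-\kappa},\qquad\tau^2=\tau_0^2+CM^D/n .
\]

(i) Here $M^D/n=\alpha N^{2a-2r}$ and $B\le C/\alpha$. So $B\tau^2\le CN^{2a-2r}\to0$, and Lemma \ref{lem:lin}(b) gives
\[
\|\hat g\|_a^2\le\alpha^{-1}\en{\hat g}^2=O_P(N^{2a-2r}).
\]

(ii) Here $n=N^{2r}V$. We have $N\le M$ and $M^d\le N^{d+\kappa}$, so $V\le M^DN^{d+\kappa}$. This gives $\tau^2\le CM^D/n$. Using $V\ge M^{2d+1}$,
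\[
B\tau^2\le CN^{2d+1+\kappa-2r}M^{-d}\le CN^{d+1+\kappa-2r}\to0 .
\]
By Lemma \ref{lem:lin}(b) and \eqref{eq:embed},
\[
\|\hat g\|_0^2\le C\|\zeta\|_0^2+CN^{-2r}+O_P(N^{d+\kappa}B\tau^4).
\]
By \eqref{eq:var}, $\E\|\zeta\|_0^2\le CN^{-2r}$, with an extra factor $\log n$ if $\kappa=\kappa_a$. Finally, $V^2\ge M^{2d+1}N^{2d+\kappa}$ and $M\le N^{1+\kappa}$ imply
\[
N^{d+\kappa}B\tau^4\le CN^{d+\kappa+1-4r}M\le CN^{d+2+2\kappa-4r}\le CN^{-2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Take $w=\min\{1/\theta_0,N\}^\kappa$, so that $wf_\Theta\asymp\min\{1,N\theta_0\}^\kappa$. For $m\le N$ this is bounded away from zero on $\{\theta_0\ge c/m\}$. By \eqref{eq:svd} and \eqref{eq:remez},
\[
P(wv_g^2)\ge c\sum_{1\le m\le N}m^{-d}\|\Pi_mg\|_0^2 .
\]
For $m>N$ we have $m^{-d}\le\alpha m^{2a}$. Together with \eqref{eq:jackson} this gives
\begin{equation}\label{eq:wcoercive}
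\en g^2\ge c\sum_{m\ge1}(m^{-d}+\alpha m^{2a})\|\Pi_mg\|_0^2\qquad(g\in\cH).
\end{equation}
The proofs of \eqref{eq:embed} and \eqref{eq:source} used the design only through the last sum in \eqref{eq:coercive}. By \eqref{eq:wcoercive}, both bounds now hold with $\kappa$ replaced by $0$. So we may take $B=CN^{2d+1}$ and $\tau_0^2=CN^{-2r-d}$.

For a polynomial $g\in\cH$, expand $v_g(Z)$ in the basis $e_{ml}$ and apply the Cauchy--Schwarz inequality with \eqref{eq:wcoercive}. Polynomials are dense in $\cH$, so
\[
\en{k_Z}^2\le C\sum_{m\ge1}\frac{\sum_lv_{e_{ml}}(Z)^2}{m^{-d}+\alpha m^{2a}} .
\]
By \eqref{eq:svd} and \eqref{eq:addition}, $\E[\sum_lv_{e_{ml}}^2\mid\Theta]\le2$. Since $w^2f_\Theta\le Cw$, it follows that
\[
\E[w^2\en{k_Z}^2]\le CN^D\,\E w^2\le CN^D\int_0^1\min\{1/x,N\}^\kappa dx\le CN^{d+\max\{1,\kappa\}},
\]
with an extra factor $\log n$ if $\kappa=1$. Thus we may take $\tau^2=CN^{-2r-d}$, with the same extra factor. As $2r>D$, we have $B\tau^2\to0$, and Lemma \ref{lem:lin}(b) gives $\en{\hat g}^2=O_P(\tau^2)$. The theorem follows from $\|\hat g\|_0^2\le CN^d\en{\hat g}^2$ and $\|\hat g\|_a^2\le N^{2a+d}\en{\hat g}^2$.
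\end{proof}

\end{document}
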